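# High-Accuracy KKT Points of Generalized Canonical Correlation Analysis Are PLS-Complete for Three Views and Many Components

Claude

*Autonomous unpublished manuscript*

#### Abstract

Generalized canonical correlation analysis (GCCA) extracts $K$ components from each of $I$ views of a data set. For the sum-of-correlations (SUMCOR) formulation, the scalable algorithms of Fu et al. approach a Karush-Kuhn-Tucker (KKT) point at a sublinear rate, so their iteration bounds are polynomial in the inverse accuracy $1/\epsilon$. With two views, a singular value decomposition reduces this dependence to a polynomial in $\log(1/\epsilon)$. We show that with three views no algorithm achieves this, unless every problem in the class PLS (polynomial local search) is solvable in polynomial time. Specifically, for each fixed $I\ge3$, with $K$ part of the input and $\epsilon$ written in binary, finding an $\epsilon$-KKT point of SUMCOR is PLS-complete. This holds although saddle points and even minimizers are accepted as answers. The hard views have $K$ features each. They are centered, already whitened, and have at most one nonzero entry per row. The main step packs a quadratic function on arbitrarily many spheres into three views, so that every accurate KKT point of the three views reveals an approximate critical point of the quadratic.

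## 1 Introduction

Canonical correlation analysis [2] finds strongly correlated low-dimensional representations of two views of the same entities. SUMCOR [3] extends it to more views by adding up the pairwise correlations. Fu et al. [1] gave three SUMCOR algorithms, LasCCA, DisCCA-MBI and DisCCA-GP, which exploit sparsity and extract all components simultaneously. Their experiments use four or five views and up to 300 components.

Their theory has two levels. For two views, LasCCA and DisCCA-MBI converge linearly to a global optimum, given a spectral gap and a suitable start. For more views, the guarantee is convergence to the KKT set, with a stationarity measure of order $1/r$ after $r$ iterations. We ask whether a different algorithm could find KKT points to high accuracy when the number of views is small.

### 1.1 Related Work and Challenges

Rupnik et al. [4] proved that solving SUMCOR globally is NP-hard, using one view per Boolean variable. Global optimization is also NP-hard for general quadratics on a Stiefel manifold [5] and for the unbalanced Procrustes problem [6]. If both $I$ and $K$ are fixed, SUMCOR has a fixed number of quadratic constraints, and Bienstock's method [7] solves it to high accuracy in polynomial time. Won et al. [8] proved convergence of the whole iterate sequence for a proximal block method. These results leave open the cost of finding a KKT point.

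KKT points always exist, so the relevant complexity classes are classes of total search problems, such as PLS [9]. The closest results are the following two. Fearnley et al. [10] showed that finding a KKT point of a quadratic over a box is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. Hollender and Zampetakis [11] showed that finding a stationary point of a smooth bounded function, specified by a program, is PLS-complete. Further hardness results concern unconstrained critical points [12] and second-order stationary points [13].

Three views pose two challenges. First, all constraints are equalities, so the multipliers have no sign restrictions. A reduction must therefore control every saddle point, including those at which a penalty is maximally violated. Second, the objective contains only three cross-correlation matrices, and each acts in the same way on all $K$ columns. One cannot assign a separate gadget to each pair of variables.

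### 1.2 Contributions

- **A threshold at three views:** For every fixed $I\ge3$, with $K$ in the input and $\epsilon$ in binary, finding an $\epsilon$-KKT point is PLS-complete (Theorem 1). Thus the bounds of [1] cannot be replaced by a running time polynomial in the data size and $\log(1/\epsilon)$, unless PLS is solvable in polynomial time.
- **Many spheres in three views:** We give an explicit reduction from the multivariate eigenvalue problem [14], with any number of blocks, to three-view SUMCOR (Proposition 1). It is valid for all signs of the multipliers. This is our main technical contribution.

To complete the argument, we derive the hardness of the problem on spheres from [11]. That part adapts known ideas: gate penalties [10], [16], bit extraction on residue classes of a grid [10], and mediator variables from Hamiltonian complexity [17]. The three-view construction uses the commutation property of Brockett's function [15].

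**Notation:** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. The identity matrix is $\mathbf I$, the all-ones vector is $\mathbf 1$, and $e_j$ is a coordinate vector. We write $\mathbb T=\mathbb R/\mathbb Z$. A point is *$\delta$-critical* for a function on a manifold if the Riemannian gradient there has norm at most $\delta$.

## 2 Problem Statement

Let $X_i\in\mathbb Q^{L\times M_i}$ be views of full column rank, let $K\le\min_iM_i$, and put $A_{ij}=X_i^TX_j$. The SUMCOR problem is

$$
\max_{\{Q_i\in\mathbb R^{M_i\times K}\}}\ \sum_{i}\sum_{j\ne i}\operatorname{Tr}(Q_i^TA_{ij}Q_j)\qquad\text{s.t.}\quad Q_i^TA_{ii}Q_i=\mathbf I,\ \ \forall i. \tag{1}
$$

An *$\epsilon$-KKT point* consists of matrices $Q_i$ and symmetric matrices $\Omega_i$ such that, for all $i$,

$$
\Big\|\sum_{j\ne i}A_{ij}Q_j-A_{ii}Q_i\Omega_i\Big\|\le\epsilon,\qquad \|Q_i^TA_{ii}Q_i-\mathbf I\|\le\epsilon. \tag{2}
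$$

The search problem receives the views, $K$, and a rational $\epsilon\in(0,1)$ in binary. It asks for a rational solution of (2).

**Theorem 1** *For every fixed $I\ge3$, this search problem is PLS-complete. It remains PLS-hard when, for all $i$,*

*a) $M_i=K$ and $X_i^TX_i=\mathbf I$;*

*b) $X_i$ is centered and has at most one nonzero entry in each row.*

Under a) and b), the least squares subproblems in [1] are solved by a single sparse multiplication. The difficulty therefore comes entirely from the coupling between the views.

The proof passes through the multivariate eigenvalue problem. Given a symmetric $T\in\mathbb R^{n\times n}$ and block sizes $n_1+\dots+n_m=n$, one seeks a $\delta$-critical point of

$$
x^TTx\qquad\text{on}\qquad \{x=(x_1,\dots,x_m):\ x_k\in\mathbb R^{n_k},\ \|x_k\|=1\}. \tag{3}
$$

The $k$th block of the gradient is $2(\mathbf I-x_kx_k^T)(Tx)_k$. By adding a multiple of $\mathbf I$ and rescaling $T$ and $\delta$, we may assume $0\preceq T\preceq\mathbf I$.

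## 3 Packing Many Spheres into Three Views

Suppose that each column of an orthogonal $n\times n$ matrix $W$ lies in one of the coordinate blocks of (3). Then block $k$ contains exactly $n_k$ columns. Consequently, the $k$th block of $W\mathbf 1$ has length $\sqrt{n_k}$, however the columns are assigned to blocks. We force this structure approximately, and then let a much weaker interaction evaluate the quadratic (3) on a rescaling of $W\mathbf 1$.

### 3.1 The Construction

Let $\Pi_k$ be the coordinate projector onto block $k$, and define

$$
P=\sum_k k\,\Pi_k,\qquad J=\sum_k\sqrt{n_k}\,\Pi_k,\qquad \tilde T=J^{-1}TJ^{-1}.
$$

Set $K=3n+1$ and fix a small $t>0$. Index the coordinates of $\mathbb R^K$ by $0,\dots,3n$, in the following groups.

| Group | Indices | Weight $\sigma_j$ |
|---|---|---|
| light | $0$ | $t$ |
| heavy | $a=1,\dots,n$ | $a/t^2$ |
| middle | $c=n+1,\dots,2n$ | $c$ |
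| idle | $2n+1,\dots,3n$ | none |

The first three groups are called *active*. Let $\Sigma=\operatorname{diag}(\sigma_0,\dots,\sigma_{2n})$. Let $R=[r_0,\dots,r_{2n}]$ be the $n\times(2n+1)$ matrix whose middle columns form $\tilde T^{1/2}\operatorname{diag}(n+1,\dots,2n)$ and whose other columns vanish. Thus

$$
R\Sigma^{-2}R^T=\sum_c r_cr_c^T/c^2=\tilde T. \tag{4}
$$

Define $B\in\mathbb R^{K\times(2n+1)}$ and $C\in\mathbb R^{K\times n}$ by

$$
B=\begin{bmatrix}\Sigma\\0\end{bmatrix},\qquad C=\begin{bmatrix}t^9\Sigma^{-1}R^T\\ (t^9P-t^{18}\tilde T)^{1/2}\end{bmatrix}.
$$

The square root exists because $\tilde T\preceq\mathbf I\preceq P$. By (4),

$$
B^TB=\Sigma^2,\qquad C^TB=t^9R,\qquad C^TC=t^9P. \tag{5}
$$

Let $V$ be the $(2n+1)\times K$ matrix with rows $e_j^T$ for $j>n$ and one further row $e_0^T-t^2\sum_{a=1}^ne_a^T$. The three views have $A_{ii}=\mathbf I$ and the $K\times K$ cross-correlations

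$$
A_{12}=t^{25}[\,C\ \ 0\,],\qquad A_{13}=t^{25}[\,B\ \ 0\,],\qquad A_{23}=\begin{bmatrix}0\\V\end{bmatrix}, \tag{6}
$$

with $A_{ji}=A_{ij}^T$. Section 5 rounds and scales these matrices so that they come from actual data.

**Proposition 1** *There is an absolute constant $c_0$ with the following property. If $0<t\le(2n)^{-c_0}$, then every $t^{50}$-KKT point of (6) yields a $(2n)^{c_0}t$-critical point $x$ of (3).*

*To obtain $x$, replace each $Q_i$ by its orthogonal polar factor. Add the heavy columns of $Q_2Q_3^T$, keep the first $n$ entries, and normalize each block.*

### 3.2 Structure of the KKT Points

In this section, $O(t^p)$ denotes a quantity of norm at most $t^p$ times a fixed polynomial in $n$. The parameter $t$ is smaller than a suitable inverse polynomial in $n$.

Fix a $t^{50}$-KKT point. All $A_{ij}$ are $O(1)$, so (2) gives $\Omega_i=O(1)$. Replacing the $Q_i$ by their polar factors therefore keeps the residuals at $O(t^{50})$. Next, multiply every $Q_i$ on the right by $Q_3^T$ and conjugate the multipliers accordingly. We may thus assume that all $Q_i$ are orthogonal and that $Q_3=\mathbf I$.

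Let $\hat Z=[z_0,\dots,z_{3n}]$ consist of the first $n$ rows of $Q_2$. Put

$$
Z=[z_0,\dots,z_{2n}],\qquad W=[z_1,\dots,z_n],\qquad u=W\mathbf 1.
$$

**Lemma 1** *The following statements hold.*

*a) $z_j=O(t^{25})$ for $j>n$, and $z_0=t^2u+O(t^{25})$. Both $WW^T$ and $W^TW$ equal $\mathbf I+O(t^4)$.*

*b) There is an invertible symmetric matrix $\Gamma=O(t^{-1})$ with $\Gamma^{-2}=\Sigma^2+\Delta$, where*

$$
\Delta=t^9(R^TZ+Z^TR+Z^TPZ)+O(t^{23}). \tag{7}
$$

*c) For this $\Gamma$, the matrix $R\Gamma Z^T+PZ\Gamma Z^T$ is symmetric up to $O(t^{15})$.*

*Proof:* Multiply the stationarity equation of view 2 on the right by $Q_2^T$. This shows that

$$
\begin{bmatrix}t^{25}C^TQ_1\\V\end{bmatrix}Q_2^T\quad\text{is symmetric up to }O(t^{50}). \tag{8}
$$

Partition this matrix after its first $n$ rows and columns. The upper right block is $O(t^{25})$, and hence so is the lower left block $V\hat Z^T$. This gives the claims about the $z_j$. Since $\hat Z\hat Z^T=\mathbf I$, we obtain $WW^T=\mathbf I+O(t^4)$. The matrix $W$ is square, so a) follows.

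Dividing the equation of view 1 by $t^{25}$ gives

$$
[\,B\ \ 0\,]+C\hat Z=Q_1\Omega+O(t^{25})
$$

with $\Omega$ symmetric. By a), the idle columns on the left are $O(t^{25})$. The idle columns and rows of $\Omega$ are therefore $O(t^{25})$ as well. Let $\Lambda$ be the active principal submatrix of $\Omega$, and let $Y$ consist of the active columns of $Q_1$. Then

$$
B+CZ=Y\Lambda+O(t^{25}). \tag{9}
$$

Both sides are $O(t^{-2})$. Taking Gram matrices and using (5) gives $\Lambda^2=\Sigma^2+\Delta$, with $\Delta$ as in (7). In particular $\Lambda^2\succeq(t^2/2)\mathbf I$, so $\Gamma=\Lambda^{-1}$ satisfies b).

By a) and the upper left block of (8), $C^TYZ^T$ is symmetric up to $O(t^{25})$. By (9) and (5),

$$
C^TYZ^T=t^9(R+PZ)\Gamma Z^T+O(t^{24}).
$$

Dividing by $t^9$ proves c). ∎

The matrix $\Lambda$ need not be the positive square root of $\Sigma^2+\Delta$. The next lemma covers all $2^{2n+1}$ choices of signs.

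**Lemma 2** *There are signs $s_j\in\{\pm1\}$ such that, with $D=\operatorname{diag}(s_1/1,\dots,s_n/n)$,*

$$
Z\Gamma Z^T=t^2\,WDW^T+O(t^3), \tag{10}
$$

$$
R\Gamma Z^T=-s_0\,t^{12}\,\tilde Tuu^T+O(t^{13}). \tag{11}
$$

*Proof:* Since $\Gamma$ commutes with $\Sigma^2+\Delta$,

$$
(\sigma_j^2-\sigma_l^2)\Gamma_{jl}=(\Gamma\Delta-\Delta\Gamma)_{jl}. \tag{12}
$$

The numbers $\sigma_j^2$ are at least $1$ apart, and $\Delta=O(t^9)$. Hence the off-diagonal entries of $\Gamma$ are $O(t^8)$. Moreover,

$$
\Gamma^2-\Sigma^{-2}=-\Gamma^2\Delta\Sigma^{-2}=O(t^5).
$$

Since $\sigma_j^{-2}\ge t^4/n^2$, there are signs $s_j$ with

$$
\Gamma_{jj}=s_j\sigma_j^{-1}(1+O(t)). \tag{13}
$$

Now $Z\Gamma Z^T=\sum_j\Gamma_{jj}z_jz_j^T+O(t^8)$. The heavy indices contribute $t^2WDW^T+O(t^3)$. By Lemma 1a), the light index contributes $O(t^3)$ and the middle indices contribute $O(t^{50})$. This proves (10).

Substituting the off-diagonal bound into the right side of (12) gives, for $j\ne l$,

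$$
\Gamma_{jl}=\frac{\Gamma_{jj}-\Gamma_{ll}}{\sigma_j^2-\sigma_l^2}\,\Delta_{jl}+O(t^{17}).
$$

For a middle index $c$, (7) and Lemma 1a) give $\Delta_{cl}=t^9r_c^Tz_l+O(t^{23})$. Together with (13), this yields

$$
\Gamma_{ca}=O(t^{13})\ \ \text{for heavy }a,\qquad \Gamma_{c0}=-s_0t^{10}\,\frac{r_c^Tu}{c^2}+O(t^{11}).
$$

Consider $R\Gamma Z^T=\sum_c\sum_l\Gamma_{cl}\,r_cz_l^T$. The terms with $l$ heavy are $O(t^{13})$. So are the terms with $l$ middle, because there $z_l=O(t^{25})$. The terms with $l=0$ add up to

$$
-s_0t^{12}\sum_c\frac{r_cr_c^T}{c^2}\,uu^T+O(t^{13}).
$$

Equation (4) now gives (11). ∎

*Proof of Proposition 1:* Put $N=Z\Gamma Z^T$, which is symmetric. The off-diagonal blocks in Lemma 1c) will determine the lengths of the blocks of $u$. The diagonal blocks will give criticality.

By Lemma 1c) and (11), $PN-NP=O(t^{12})$. The $(k,l)$ block of this matrix is $(k-l)\Pi_kN\Pi_l$. Hence $\Pi_kN-N\Pi_k=O(t^{12})$ for each $k$. By (10), $\Pi_k$ commutes with $WDW^T$ up to $O(t)$.

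Put $E_k=W^T\Pi_kW$. Lemma 1a) gives $E_kD-DE_k=O(t)$. For every choice of signs, the diagonal entries of $D$ are at least $1/n^2$ apart. Thus $E_k$ is diagonal up to $O(t)$, and

$$
\|\Pi_ku\|^2=\mathbf 1^TE_k\mathbf 1=\operatorname{Tr}E_k+O(t)=n_k+O(t).
$$

The normalized vector $x$ is therefore well defined, and $u=Jx+O(t)$.

The block $\Pi_kPN\Pi_k=k\,\Pi_kN\Pi_k$ is exactly symmetric. By Lemma 1c) and (11), $\Pi_k\tilde Tuu^T\Pi_k$ is then symmetric up to $O(t)$. Substituting $u=Jx+O(t)$ gives

$$
(Tx)_kx_k^T-x_k(Tx)_k^T=O(t).
$$

Multiplying by $x_k$ yields $(\mathbf I-x_kx_k^T)(Tx)_k=O(t)$, as required. ∎

**Remark 1** Three scales of weights are used because the light index must satisfy two competing conditions. Its influence $\|z_0\|^2/\sigma_0$ is of order $t^3$. This is smaller than $1/\sigma_a$, of order $t^2$, so it does not disturb the radii of the spheres. It is larger than $1/\sigma_a^2$, of order $t^4$, so it dominates the interaction through $R$.

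## 4 Hard Instances on Products of Spheres

We start from the following result. The problem ITER appearing in it is PLS-complete.

**Fact 1** ([11], Theorem 3.1 and the periodic construction for its Lemma 2, after rescaling) *From an instance of ITER one can compute in polynomial time a polynomially bounded integer $b$ and a description of a continuously differentiable function $F:\mathbb T^2\to[-1,1]$ such that:*

*a) $\nabla F$ is $2^b$-Lipschitz;*

*b) $F$ can be evaluated at rational points to any precision in polynomial time;*

*c) every rational point with $\|\nabla F\|\le2^{-b}$ yields a solution of the instance in polynomial time.*

We convert $F$ into a circuit, then into a cubic polynomial, and finally into a quadratic.

### 4.1 Building Block: Angle Circuits

An *angle circuit* has wires $a_1,\dots,a_n\in\mathbb T$, of which the first $p$ are inputs. Each later wire satisfies

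$$
a_k=m_ka_i+m_k'a_j+g_k(a_i,a_j),\qquad i,j<k,\quad m_k,m_k'\in\{-1,0,1\}.
$$

Here $g_k:\mathbb T^2\to\mathbb R$ is a rational constant or belongs to a fixed finite library of smooth functions. Given an output function $h:\mathbb T^n\to\mathbb R$, the circuit computes $H(a_1,\dots,a_p)=h(a_1,\dots,a_n)$.

Our library functions can be evaluated to any precision in polynomial time. They also belong to the Gevrey class of order two, meaning that their derivatives of order $d$ are bounded by $\kappa^{d+1}(d!)^2$ for some constant $\kappa$. We use three standard properties of this class [18].

- It contains the analytic functions and $e^{-1/y}$, extended by zero to $y\le0$.
- It is closed under sums, products, composition, and division by nonvanishing functions.
- Its periodic members have Fourier coefficients $O(e^{-\kappa'\|\nu\|^{1/2}})$ at frequency $\nu$, for some $\kappa'>0$.

**Lemma 3** *There are such a library and a fixed function $\rho:\mathbb T\to\mathbb R$ of the same kind with the following property. Given $F$ as in Fact 1, one can build in polynomial time a two-input circuit with output $h=\rho(a_n)$ such that $\|16\nabla H-\nabla F\|\le2^{-b-2}$ everywhere.*

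*Proof:* See Appendix A.

For any angle circuit and $\alpha\in\mathbb T^n$, define

$$
\gamma_k(\alpha)=m_k\alpha_i+m_k'\alpha_j+\tfrac12g_k(2\alpha_i,2\alpha_j),
$$

$$
E(\alpha)=\sum_{k>p}\cos2\pi\big(\alpha_k-\gamma_k(\alpha)\big)+\eta\,h(2\alpha). \tag{14}
$$

Wires are represented by $2\alpha_k$, so the maximum and the minimum of each cosine encode the same wire value.

**Lemma 4** *Let $\kappa\ge1$ bound the first and second derivatives of $h$, and let $\delta\in(0,1)$. One can choose a rational $\eta>0$, of bit length polynomial in $n$, $\log\kappa$ and $\log(1/\delta)$, such that every $\eta^2$-critical point $\alpha$ of $E$ satisfies $\|\nabla H(2\alpha_1,\dots,2\alpha_p)\|\le\delta$.*

*Proof:* Put $\beta_k=\alpha_k$ for $k\le p$ and $\beta_k=\alpha_k-\gamma_k(\alpha)$ for $k>p$. This triangular map is a diffeomorphism of $\mathbb T^n$. In the new coordinates,

$$
E=\sum_{k>p}\cos2\pi\beta_k+\eta\,\tilde h(\beta),\qquad \tilde h(\beta)=h(2\alpha(\beta)).
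$$

By the chain rule and induction on $k$, some $\kappa_1=2^{O(n)}\kappa$ bounds the norms of the Jacobian of $\alpha(\beta)$ and of the gradient and Hessian of $\tilde h$.

At an $\eta^2$-critical point, $\|\nabla_\beta E\|\le\kappa_1\eta^2$. For $k>p$ this gives $2\pi|\sin2\pi\beta_k|\le2\kappa_1\eta$, so $\beta_k$ is within $\kappa_1\eta$ of $\frac12\mathbb Z$. It also shows that the gradient of $\tilde h$ in the first $p$ coordinates has norm at most $\kappa_1\eta$.

Round each $\beta_k$ with $k>p$ to $\frac12\mathbb Z$. With these coordinates fixed, $2\alpha$ satisfies all gate equations for every value of the inputs. Hence $\tilde h=H(2\beta_1,\dots,2\beta_p)$ identically on this slice. It follows that $2\|\nabla H\|\le\kappa_1\eta+n\kappa_1^2\eta$, and any $\eta\le\delta/(n\kappa_1^2)$ suffices. ∎

### 4.2 From Circuits to Quadratics

We identify $\alpha_k\in\mathbb T$ with the unit vector $(\cos2\pi\alpha_k,\sin2\pi\alpha_k)$.

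**Lemma 5** *Given $F$ as in Fact 1, one can compute in polynomial time a rational $\delta>0$ and a rational polynomial $f_3$ of degree at most three on a product of unit circles. Every $\delta$-critical point of $f_3$ satisfies $\|\nabla F(4\alpha_1,4\alpha_2)\|\le2^{-b-1}$.*

*Proof:* Apply Lemma 4 to the circuit of Lemma 3, with tolerance $2^{-b-6}$. Apart from the factor $\eta$, each term of the resulting $E$ is either a single sinusoid or one of finitely many fixed Gevrey functions of at most three angles.

Interpolate each of the latter by a trigonometric polynomial on a uniform grid of side $2d+1$. For a function $g$, the error in the gradient is $O\big(\sum_{\|\nu\|_\infty>d}\|\nu\|\,|\hat g(\nu)|\big)$, which decays like $e^{-\Omega(\sqrt d)}$. Taking $d$ polynomially large and rounding the coefficients, we obtain

$$
U(\alpha)=\sum_\nu\big(c_\nu\cos2\pi\nu^T\alpha+c_\nu'\sin2\pi\nu^T\alpha\big),\qquad \|\nabla U-\nabla E\|\le\eta^2/2.
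$$

The sum has polynomially many terms, rational coefficients, and polynomially bounded frequencies.

Now compute $U$ by a second circuit. It forms each $\nu^T\alpha$ on a wire using only additions and subtractions. Its output function is the corresponding linear combination of sines and cosines of single wires.

Apply Lemma 4 to this circuit, with tolerance $\eta^2/2$. All its $g_k$ vanish, so each gate term in (14) has degree at most three in the circle coordinates. The output term has degree two. This defines $f_3$ and, after accounting for the factor $2\pi$ between angles and arc length, the tolerance $\delta$.

At a $\delta$-critical point of $f_3$, the doubled input angles are $\eta^2$-critical for $E$. The first application of Lemma 4, together with Lemma 3, gives the claim. ∎

**Lemma 6** *Let $f_3$ be a rational polynomial of degree at most three on a product of unit circles, and let $\delta>0$ be rational. One can compute in polynomial time a rational $\delta'>0$ and a rational polynomial $f_2(x,y)$ of degree at most two, where $y$ ranges over additional unit spheres. Whenever $(x,y)$ is $\delta'$-critical for $f_2$, the point $x$ is $\delta$-critical for $f_3$.*

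*Proof:* See Appendix B.

**Proposition 2** *From an instance of ITER one can compute in polynomial time a rational instance of (3) and a rational $\delta>0$. A solution of the ITER instance can be computed in polynomial time from polynomially many digits of any $\delta$-critical point.*

*Proof:* Apply Lemmas 5 and 6 and discard the constant term. Add a one-dimensional block $x_0=\pm1$, and multiply the linear terms by $x_0$. The result has the form (3). It is even, so we may negate a $\delta$-critical point to arrange $x_0=1$.

Its first two circles then determine a point with $\|\nabla F\|\le2^{-b-1}$. Any rational point within $2^{-2b-1}$ of that point satisfies the condition in Fact 1c). ∎

## 5 PLS-Completeness of SUMCOR GCCA

It remains to realize the cross-correlations by sparse data and to prove membership in PLS.

**Lemma 7** *Let $A$ be a rational symmetric block matrix with zero diagonal blocks and absolute row sums at most one. One can compute in polynomial time centered rational views with $X_i^TX_i=\mathbf I$ and $X_i^TX_j=A_{ij}$ for $i\ne j$. Each view has at most one nonzero entry per row.*

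*Proof:* Write $a_{pq}$ for the scalar entries of $A$. By diagonal dominance, $\mathbf I+A$ is a sum of terms $wvv^T$ with rational $w\ge0$. Each pair $p<q$ with $a_{pq}\ne0$ contributes $v=e_p+\operatorname{sign}(a_{pq})e_q$ and $w=|a_{pq}|$. Terms with $v=e_p$ supply the rest of the diagonal.

Write $w/2=k/l=kl/l^2$ with integers $k,l$. Every power of two is a square or a sum of two squares. The binary expansion of $kl$ thus expresses $w/2$ as a sum of polynomially many rational squares $\theta^2$.

For each such square, append the rows $\theta v^T$ and $-\theta v^T$ to $X=[X_1,\dots,X_I]$. Then $X$ is centered and $X^TX=\mathbf I+A$. If a row has two nonzero entries, they lie in different views. ∎

**Lemma 8** *Finding an $\epsilon$-KKT point of (1) is in PLS, even when $I$ is part of the input.*

*Proof:* See Appendix C.

*Proof of Theorem 1:* Membership is Lemma 8. For hardness, take the instance $(T,\delta)$ of Proposition 2, normalized so that $0\preceq T\preceq\mathbf I$ and $\delta\le1$. Form (6) with $t=(2n)^{-c_0}\delta$, taking $c_0$ to be an integer. If $I>3$, give the additional views zero cross-correlations.

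Approximate $A_{12},A_{13},A_{23}$ by rational matrices to within $t^{50}/10$. Multiply them by a rational $\zeta\in(0,1]$ of polynomial bit length, so that Lemma 7 applies. Construct the views and set $\epsilon=\zeta t^{50}/2$. All these steps take polynomial time.

Consider any $\epsilon$-KKT point of the views, and divide its multipliers by $\zeta$. Since $\|Q_i\|_2\le2$, its first three views form a $t^{50}$-KKT point of (6). Proposition 1 gives a $\delta$-critical point of (3), which can be computed to any precision in polynomial time. Proposition 2 then solves the ITER instance. ∎

**Remark 2** The lower bound also covers the step-length measure used in [1]. For whitened views, DisCCA-GP with step size $\alpha>0$ maps $G_i=X_iQ_i$ to a polar factor $G_i^+$ of $G_i+\alpha H_i$, where $H_i=X_i\sum_{j\ne i}A_{ij}Q_j$. Thus $G_i+\alpha H_i=G_i^+S_i$, with $S_i$ symmetric and $\|S_i\|_2\le1+\alpha(I-1)$. Taking $\Omega_i=(S_i-\mathbf I)/\alpha$ gives

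$$
\Big\|\sum_{j\ne i}A_{ij}Q_j-Q_i\Omega_i\Big\|\le\Big(\frac1\alpha+I-1\Big)\|G_i^+-G_i\|.
$$

For fixed $\alpha$ and $I\ge3$, it is therefore PLS-hard to find, by any method, a feasible point whose step length is below a tolerance given in binary.

**Remark 3** On the hard instances with $I=3$, Problem (1) is equivalent to minimizing $\sum_{i<j}\|X_iQ_i-X_jQ_j\|^2$ over three orthogonal matrices. Hence finding a high-accuracy stationary point of generalized Procrustes alignment is PLS-hard for three configurations of growing dimension. Also, unless $\mathrm{PLS}\subseteq\mathrm{PPAD}$, the three-view KKT problem does not reduce in polynomial time to the box-constrained quadratic KKT problem of [10].

## 6 Conclusion

We have shown that, when the number of components may grow, finding a high-accuracy KKT point of SUMCOR GCCA is PLS-complete for every fixed number of views from three onward. Unless PLS is solvable in polynomial time, two is thus the largest number of views that permits a running time polynomial in the data size and $\log(1/\epsilon)$. Sparsity and perfect conditioning within each view do not remove this obstacle.

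The result is a worst-case statement about exponentially small tolerances, and it does not determine the best power of $1/\epsilon$. The hard instances have $K=M_i$. We leave open the case in which $K$ grows but stays much smaller than every $M_i$.

## Appendix A: Proof of Lemma 3

**Library.** Define

$$
S(y)=\tanh\frac{4y}{1-16y^2}\ \ \text{for }|y|<\tfrac14,\qquad S(y)=\operatorname{sign}(y)\ \ \text{otherwise}.
$$

Equivalently, $S=(v_+-v_-)/(v_++v_-)$, where $v_\pm=e^{-1/(1\pm4y)}$ is extended by zero to $1\pm4y\le0$. Hence $S$ is Gevrey of order two. The inequality $\operatorname{artanh}z\le z/(1-z^2)$ on $[0,1)$ gives $|S(y)|\ge\min(4|y|,1)$.

Let $r(y)=y(1+S(y))/2$, and put

$$
\psi(y)=r(y+1)-2r(y)+r(y-1),\qquad \Psi(a)=\sum_{j\in\mathbb Z}\psi(4(a-j)).
$$

The function $r(y)-\max(y,0)=-|y|(1-|S(y)|)/2$ is supported in $[-\frac14,\frac14]$. Thus $\psi$ is the hat function $\max(1-|y|,0)$ plus the second difference of this function. It follows that $|\psi|\le1$ and that $\psi(y)=0$ for $|y|\ge\frac54$. Summation by parts gives

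$$
\sum_{p\in\mathbb Z}\psi(y-p)=1,\qquad\sum_{p\in\mathbb Z}p\,\psi(y-p)=y. \tag{15}
$$

Let $\rho$ be the periodic extension of $2a\big(1-S(4|a|-\frac32)\big)$ from $[-\frac12,\frac12]$. It is Gevrey of order two, and $\rho(y/4)=y$ for $|y|\le1$. We store a real number $y\in[-1,1]$ as the angle $y/4$. The library consists of

$$
\tfrac14\rho(a)\rho(a'),\qquad \tfrac14S(\rho(a)),\qquad \tfrac14\sin2\pi a,\qquad \tfrac14\Psi(a).
$$

With constants and angle additions, these gates perform exact sums, differences and products of stored numbers whenever the result lies in $[-1,1]$. In particular, they simulate Boolean circuits on the values $0$ and $1$.

**Approximation.** Let $N=2^{m+2}$ with $m\ge1$. For $p\in\mathbb Z^2$, let $F_p\in[-1,1]$ be a dyadic approximation of $F(p/N)$ with error at most $N^{-2}$, computed from $p\bmod N$. Set

$$
\tilde F(a)=\sum_{p\in\mathbb Z^2}F_p\,\psi(Na_1-p_1)\,\psi(Na_2-p_2). \tag{16}
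$$

By (15), this scheme reproduces affine functions. Subtract the tangent affine function of $F$ at $a$. The boundedly many coefficients that matter near $a$ then become $O(2^b/N^2)$. Hence $\|\nabla\tilde F-\nabla F\|=O(2^b/N)$, which is at most $2^{-b-2}$ for a suitable $m=2b+O(1)$.

**Exact evaluation.** Split (16) into sixteen sums according to $p\bmod4$. Consider one coordinate $a$ with residue $c\in\{0,1,2,3\}$, and write $p=c+4j$ and $a'=a-c/N$. At most one $j$ contributes, and its weight is $\Psi(2^ma')$. This weight is computed by repeated doubling and one library gate.

If the weight is nonzero, then $2^ma'+\frac12=j+\xi$ with $\frac3{16}<\xi<\frac{13}{16}$. For $0\le l<m$, consider

$$
\sin\big(2\pi\,2^{m-1-l}(a'+2^{-m-1})\big)=\sin\big(\pi(j+\xi)/2^l\big).
$$

This number is positive exactly when digit $l$ of $j\bmod2^m$ is zero. Its absolute value is at least $\frac38\,2^{-l}\ge4^{-m}$. Applying $S$ a total of $m$ times therefore extracts the digit exactly.

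A polynomial-size Boolean circuit maps the digits of both coordinates to those of $F_p$. From these we form $F_p/16$ and multiply by the product of the two weights. If either weight vanishes, this last gate returns zero, whatever the other wires contain. Adding the sixteen results gives $H=\tilde F/16$ at every point of $\mathbb T^2$. ∎

## Appendix B: Proof of Lemma 6

Suppose there are $n$ circles. Rescale $f_3$ and $\delta$ so that all coefficients have absolute value at most one, and drop the constant term. Then $f_3$ is a sum of $2n$ products $\ell(x)q(x)$, where $\ell$ is a coordinate and $\deg q\le2$. We attach one new sphere to each product. As before, $t$ is small and $O(\cdot)$ hides polynomial factors in $n$.

**The mediator.** Let $(\lambda_1,\dots,\lambda_4)=(-\frac14,-\frac18,\frac18,\frac14)$. For a unit vector $y=(y_1,\dots,y_4)$ with $y_k\in\mathbb R^{2n+1}$, define

$$
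\varphi(x,y)=\sum_{k=1}^4\big(2h_k(x)^Ty_k+\lambda_k\|y_k\|^2\big),
$$

where the affine maps $h_k$ are chosen below. We analyze $\varphi$ through the function

$$
\Phi(\mu,w)=\mu+\sum_k\frac{w_k}{\mu-\lambda_k},\qquad w_k=\|h_k(x)\|^2.
$$

Let $\bar w=1/\sum_k(1-\lambda_k)^{-2}$ and $c=\bar w\sum_k(1-\lambda_k)^{-3}$. Note that $0.88<4\bar w<0.89$. At $w=\bar w\mathbf 1$ and $\mu=s\in\{\pm1\}$, we have $\partial_\mu\Phi=0$ and $\partial_\mu^2\Phi=2sc$. For $w$ near $\bar w\mathbf 1$, the equation $\partial_\mu\Phi=0$ thus has an analytic solution $\mu_s(w)$ near $s$.

Put $V_s(w)=\Phi(\mu_s(w),w)$, so that $\partial V_s/\partial w_k=1/(\mu_s-\lambda_k)$. Write $w=\bar w\mathbf 1+d$ and $r(\mu)=\sum_kd_k/(\mu-\lambda_k)$. Taylor expansion gives

$$
V_s(w)=V_s(\bar w\mathbf 1)+r(s)-\frac{s}{4c}\,r'(s)^2+O(\|d\|^3), \tag{17}
$$

where the remainder has gradient $O(\|d\|^2)$ in $d$.

**Cancelling the sign.** The linear map $d\mapsto(r(1),r(-1),r'(1),r'(-1))$ is invertible. Indeed, the numerator of $r$ has degree at most three, so it cannot have two double roots unless $d=0$. We may therefore choose polynomials $d_k(x)$ of degree at most two, with coefficients $O(t^2)$, such that for both signs

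$$
r(s)=s\,c\,t^4\ell^2,\qquad r'(s)=2c\,(t^2\ell-s\,t^3q).
$$

Substitution in (17) gives

$$
V_s(w(x))=\text{const}+2c\,t^5\,\ell(x)q(x)+O(t^6), \tag{18}
$$

with the same error bound for the gradient in $x$. The leading nonconstant term does not depend on $s$.

To realize these weights, let $\hat x=(1,x)$, so that $\|\hat x\|^2=n+1$ on the product of circles. There $\bar w+d_k(x)=\hat x^TG_k\hat x$ for a symmetric matrix $G_k=\frac{\bar w}{n+1}\mathbf I+O(t^2)$. This matrix is positive definite for small $t$. Set $h_k(x)=G_k^{1/2}\hat x$.

**All critical points.** Let $f_2$ be the sum of the $2n$ functions $\varphi$, each with its own sphere, and take a $t^6$-critical point. For each mediator there is a scalar $\mu$ with

$$
h_k+\lambda_ky_k=\mu y_k+O(t^6),\qquad k=1,\dots,4.
$$

The vector $(h_1,\dots,h_4)$ has norm between $0.9$ and $1$, so $\frac12\le|\mu|\le\frac32$. Hence $y_k=h_k/(\mu-\lambda_k)+O(t^6)$, and $\|y\|=1$ gives $\partial_\mu\Phi=O(t^6)$.

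On each of the two intervals for $\mu$, the derivative $\partial_\mu^2\Phi$ has constant sign and is bounded away from zero. Thus $\mu=\mu_s(w)+O(t^6)$, with $s=\operatorname{sign}\mu$. Along the circles,

$$
\nabla_x\varphi=\sum_k\frac{\nabla w_k}{\mu_s-\lambda_k}+O(t^6)=\nabla(V_s\circ w)+O(t^6).
$$

Summing over the mediators and using (18) gives $2c\,t^5\nabla f_3=O(t^6)$. Hence $\nabla f_3=O(t)$.

Take $t$ to be $\min(\delta,1)$ divided by a sufficiently large polynomial in $n$. Finally, round the coefficients of $f_2$ so that its gradient changes by at most $t^6/2$, and set $\delta'=t^6/2$. ∎

## Appendix C: Proof of Lemma 8

Put $E_i=Q_i^TA_{ii}Q_i-\mathbf I$ and $e=(\sum_i\|E_i\|^2)^{1/2}$. Let $c=I^2K$ and $\beta=20c/\epsilon^2$, and define

$$
\phi(Q)=\sum_{i<j}\operatorname{Tr}(Q_i^TA_{ij}Q_j)-\frac\beta4e^2.
$$

The first sum has absolute value at most $\frac I2\sum_i\|X_iQ_i\|^2\le c(1+e)$. Approximate Gram-Schmidt orthonormalization gives, in polynomial time, a dyadic point $Q^{(0)}$ with $\beta e^2\le4$. This point satisfies $\phi(Q^{(0)})\ge-3c$.

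On the set $\mathcal S=\{\phi\ge-3c\}$ we have $5e^2/\epsilon^2\le4+e$, which forces $e\le\epsilon$. Each $A_{ii}$ is rational and positive definite, so $\mathcal S$ lies in a box whose radius has polynomial bit length. We can likewise compute a bound $\kappa$ on the second derivatives of $\phi$ within distance one of this box.

Consider the points of $\mathcal S$ on a dyadic grid of spacing $\tau\le1$ that contains $Q^{(0)}$. Two points are neighbors if they differ by $\tau$ in one coordinate. Maximizing $\phi$ locally on this finite set is a PLS problem.

At a local maximum no grid neighbor has a larger value, because neighbors outside $\mathcal S$ have value below $-3c$. Taylor's theorem then bounds every partial derivative by $\kappa\tau/2$. A spacing of polynomial bit length therefore ensures $\|\nabla\phi\|\le\epsilon$. Since

$$
\nabla_{Q_i}\phi=\sum_{j\ne i}A_{ij}Q_j-A_{ii}Q_i(\beta E_i),
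$$

the rational symmetric multipliers $\Omega_i=\beta E_i$ satisfy (2). ∎
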